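# Backstepping Control of Coupled Linear Parabolic PIDEs with Intersecting Diffusion Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Volterra backstepping design is developed for $n$ coupled linear parabolic partial integro-differential equations (PIDEs) with $n$ boundary inputs, whose positive Lipschitz diffusion coefficients may touch, cross or agree on parts of the domain. Convective coupling of two states with non-identical diffusion coefficients is admitted if it vanishes almost everywhere on the set where these coefficients agree. This is automatic for diagonal convection and for finitely many intersections. It is first proved that the known cascade target system cannot be reached if two diffusion coefficients cross and the associated reaction coefficient is non-zero at the crossing. The cascade is therefore replaced by a symmetric diffusion system, whose coefficients result from the design. The backstepping kernel is the unique solution of a linear integral equation of Gelfand–Levitan type. For every $\mu>0$ the closed-loop system is similar to a self-adjoint one and decays in $L_2$ with rate $\mu$ and overshoot at most $c\,\mathrm e^{c\sqrt\mu}$.

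**Index Terms.** Parabolic systems, coupled PIDEs, intersecting diffusion coefficients, boundary control, backstepping, triangular factorization.

## I. Introduction

*Backstepping* reduces boundary stabilization to the search for an invertible Volterra transformation into a target system whose stability is evident (see [1], [2]). For a single parabolic PIDE this program was carried out in [3]. For scalar heat equations with variable coefficients, [4] showed that the kernel belonging to the decay rate $\mu$ grows at most like $\mathrm e^{c\sqrt\mu}$.

For *coupled parabolic systems* the design depends on how the diffusion coefficients are related. Constant coefficients were treated in [5]. Strictly ordered spatially-varying coefficients, with convective coupling and Dirichlet boundary conditions (BCs), were treated in [6]. The starting point of the present paper is the result of Deutscher and Kerschbaum [7]. It maps coupled PIDEs with pointwise distinct $C^2$ diffusion coefficients, diagonal convection and decoupled BCs at the unactuated end into a cascade with a prescribed decay rate. Time-dependent reaction and bilateral actuation were added in [8] and [9].

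In these designs any two diffusion coefficients are either identical or different at every point. Coinciding values are mentioned in [6] without being worked out, and [9] records that *intersecting coefficients* had not been treated. Intersections occur whenever the faster of two diffusing species changes along the medium. They are also created by the folding used in bilateral control. A further question, raised at the end of [7], is how to include couplings in the convection and at the unactuated boundary.

This paper removes the distinctness assumption from the kernel existence and closed-loop stability theorems of [7]. It turns out that the target system has to change, since the kernel equations of [7] have in general no bounded weak solution at a crossing (Theorem 1). A symmetric diffusion system is used instead. It is reached by a Volterra transformation followed by a pointwise change of basis (Theorems 3 and 4). For diagonal convection, as in [7], no relation between the diffusion coefficients is needed. The design also covers bounded measurable lower-order coefficients, coupled Robin and Kirchhoff-type BCs, and convective coupling under Assumption 1 below. The closed loop has a real spectrum, a Riesz basis of eigenvectors, and an overshoot bound of the same order as in the scalar case (Theorem 5).

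Stabilizability with a given rate can also be studied by modal methods [10], and quantitative estimates have been obtained by Fredholm transformations [11] and linear-quadratic theory [12]. These approaches do not provide a Volterra transformation into a local target system.

The tools used here come from inverse spectral theory. They are the Gelfand–Levitan equation [13], the triangular factorization of Gohberg and Krein [14] (see [15] for algebras of integrable kernels), and the method of operator identities [16]. The kernel space and the Fourier representation of solutions follow the ideas of Lunyov and Malamud [17], who assume identical or uniformly separated speeds. Using an inverse Gramian as a Lyapunov operator is also a known idea (see [18]).

Section II states the problem. Section III introduces the target system and the kernel equation, which is solved in Section IV. The controller and the closed loop are the subject of Section V, and Section VI gives examples.

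## II. Problem Formulation

The plant is

$$\partial_t x(t)=\mathcal A x(t),\qquad \theta_0[x(t)]=0,\qquad \theta_1[x(t)]=u(t),\qquad t>0, \tag{1}$$

with the state $x(z,t)\in\mathbb R^n$, $z\in(0,1)$, the input $u(t)\in\mathbb R^n$ and

$$\begin{aligned}\mathcal Ax&=\Lambda x''+\Phi x'+\mathcal Bx,\\ (\mathcal Bx)(z)&=A(z)x(z)+A_0(z)x(0)+\int_0^zF(z,\zeta)x(\zeta)\,\mathrm d\zeta .\end{aligned}\tag{2}$$

The entries of $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ are positive and Lipschitz on $[0,1]$. The real matrices $\Phi,A,A_0,F$ are bounded and measurable. The BCs are given by

$$\begin{aligned}\theta_0[x]&=\Pi_0x(0)+\bar\Pi_0\big(\Lambda(0)x'(0)+R_0x(0)\big),\\ \theta_1[x]&=\Pi_1x(1)+\bar\Pi_1\Lambda(1)x'(1)+R_1\bar\Pi_1x(1).\end{aligned}\tag{3}$$

Here $\Pi_0,\Pi_1$ are arbitrary orthogonal projectors selecting the Dirichlet parts, $\bar\Pi_k=I-\Pi_k$, and $R_0,R_1\in\mathbb R^{n\times n}$ are arbitrary.

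**Assumption 1.** For each $i\ne j$, either $\lambda_i\equiv\lambda_j$, or $\Phi_{ij}=0$ almost everywhere on $\{z:\lambda_i(z)=\lambda_j(z)\}$.

This holds for every $\Lambda$ if $\Phi$ is diagonal. It holds for every $\Phi$ if non-identical diffusion coefficients agree only on null sets. Bounded kernels will be obtained under the stronger condition

$$\text{for each } i\ne j:\quad \lambda_i\equiv\lambda_j,\quad\text{or}\quad\Phi_{ij}\equiv0,\quad\text{or}\quad\lambda_i\neq\lambda_j\text{ on all of }[0,1], \tag{4}$$

which still allows every $\Lambda$ when $\Phi$ is diagonal.

*Remark 1.* The BCs of [7] correspond to diagonal $\Pi_0,\Pi_1,R_0$. The actuation $B^1x'(1)+B^0x(1)$ used there, with diagonal $B^1$, equals $B_*\theta_1[x]$. In this representation $\Pi_1$ projects onto $\ker B^1$, $B_*=B^1\Lambda^{-1}(1)+B^0\Pi_1$ and $R_1=B_*^{-1}B^0$. Invertibility of $B_*$ is presupposed. It means that the BCs can be solved for the actuated boundary values. ◁

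The aim is to find, for a given $\mu>0$, a static feedback $u=\mathcal K[x]$ and a Volterra transformation that map (1) into a target system with decay rate $\mu$.

*Notation.* The $L_2$ inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Operators act columnwise on matrix functions. For a matrix function $Y$ set $Y^*f=\int_0^1Y^\top f\,\mathrm dz$. The space $AC$ of absolutely continuous functions carries the norm $\|f\|_{L_1}+\|f'\|_{L_1}$. Further,

$$\Sigma=\Lambda^{-1/2},\qquad \phi_i(z)=\int_0^z\lambda_i^{-1/2}\,\mathrm d\zeta,\qquad \hat g(\omega)=\int_{\mathbb R}g(\sigma)\mathrm e^{\mathrm i\omega\sigma}\,\mathrm d\sigma .$$

A kernel and its integral operator share one symbol. On $[0,1]^2$ or $[0,1]\times\mathbb R$, let $\mathbb S$ be the closure of the continuous, compactly supported real matrix kernels in the norm

$$\|K\|_{\mathbb S}=\max\Big\{\operatorname*{ess\,sup}_z\int|K(z,\zeta)|\,\mathrm d\zeta,\ \operatorname*{ess\,sup}_\zeta\int|K(z,\zeta)|\,\mathrm dz\Big\}. \tag{5}$$

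This norm dominates the operator norm on $L_p$, $1\le p\le\infty$. The following facts are therefore inherited from continuous kernels (cf. [17]).

- **(S1)** Each $K\in\mathbb S$ is compact on $L_1$ and on $L_2$. The maps $z\mapsto K(z,\cdot)$ and $\zeta\mapsto K(\cdot,\zeta)$ are continuous into $L_1$. Hence $K$ and $K^*$ send bounded functions to continuous ones.
- **(S2)** On the square, $\mathbb S$ is a Banach algebra closed under adjoints. The truncation $\pi K=\mathbf 1_{\zeta<z}K$ maps $\mathbb S$ into itself and does not increase the norm.
- **(S3)** On the square, $\kappa_K(\delta)=\|\mathbf 1_{|z-\zeta|<\delta}K\|_{\mathbb S}\to0$ as $\delta\to0$.

For $K\in\pi\mathbb S$, the equivalent algebra norm $\|\mathrm e^{-\gamma(z-\zeta)}K\|_{\mathbb S}$ is less than one for large $\gamma$, by (S3). Thus $(I-K)^{-1}=I+L$ with $L\in\pi\mathbb S$.

## III. State Feedback Controller Design

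### A. Selection of the Target System

In [7], a Volterra transformation $\tilde x=Tx$, $T=I-K$, leads to a system of the form

$$\partial_t\tilde x=\Lambda\partial_z^2\tilde x-\mu\tilde x-\tilde A_0(z)\tilde x(0,t)-\tilde A_1(z)\partial_z\tilde x(0,t). \tag{6}$$

If $x$ vanishes near $z=0$, then so does $Tx$. Whatever $\tilde A_0$ and $\tilde A_1$ are, mapping the PIDE into (6) therefore requires

$$T\mathcal Ax=\Lambda(Tx)''-\mu Tx\quad\text{in distributions, for all }x\in C_c^\infty(0,1). \tag{7}$$

**Theorem 1 (Obstruction at a crossing).** *Let $\Phi=0$, $\Lambda\in C^2$ and $A$ be continuous. Suppose that $\lambda_i-\lambda_j$ is positive immediately to the left and negative immediately to the right of some $z_0\in(0,1)$, and that $A_{ij}(z_0)\ne0$. Then, for every $\mu\in\mathbb R$, no Volterra kernel $K$ that is bounded or belongs to $\mathbb S$ satisfies (7).*

In view of this, consider the *backstepping transformation*

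$$\tilde x(z)=(\mathcal Tx)(z)=P^{-1}(z)\Big(x(z)-\int_0^zK(z,\zeta)x(\zeta)\,\mathrm d\zeta\Big) \tag{8}$$

with a continuous invertible matrix $P(z)$, and the *target system*

$$M(z)\partial_t\tilde x=\partial_z\big(D(z)\partial_z\tilde x\big)-\mu M(z)\tilde x, \tag{9a}$$

$$\tilde x(0,t)=\Gamma D(0)\partial_z\tilde x(0,t), \tag{9b}$$

$$\tilde x(1,t)\in\mathcal U,\qquad D(1)\partial_z\tilde x(1,t)\in\mathcal U^\perp . \tag{9c}$$

Like the coupling matrices in (6), the data $M,D,\Gamma,\mathcal U$ result from the design. Stability follows from their structure alone.

**Theorem 2 (Stability of the target system).** *Let $M,D$ be continuous, symmetric and positive definite on $[0,1]$, let $\Gamma=\Gamma^\top\ge0$, and let $\mathcal U\subseteq\mathbb R^n$ be a subspace. Then the system operator of (9) has a compact resolvent and is self-adjoint for the norm $\|f\|_M=\langle Mf,f\rangle^{1/2}$. Its spectrum lies in $(-\infty,-\mu]$, so that $\|\tilde x(t)\|_M\le\mathrm e^{-\mu t}\|\tilde x(0)\|_M$.*

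Both theorems are proved in the appendix.

### B. Derivation of the Kernel Equation

Fix $\mu\ge0$. Let $\mathbb D=\{x\in H^2:\theta_0[x]=0\}$ and $y[x]=x(0)+\Pi_0\Lambda(0)x'(0)$. On $\mathbb D$, the vector $y=y[x]$ parametrizes the Cauchy data by

$$x(0)=\bar\Pi_0y,\qquad\Lambda(0)x'(0)=(\Pi_0-\bar\Pi_0R_0\bar\Pi_0)y. \tag{10}$$

Let $\mathcal I$ denote integration from $0$, and put $\mathcal R=\Lambda^{-1}(\Phi+(\mathcal B+\mu)\mathcal I)$. Then $(\mathcal A+\mu)\mathcal I^2=\Lambda(I+\mathcal{RI})$, and $\mathcal{RI}$ has a bounded Volterra kernel. Hence the inverse of $\mathcal A+\mu$ for zero Cauchy data is

$$V=\mathcal I^2\Lambda^{-1}-\mathcal I^2(I+\mathcal{RI})^{-1}\mathcal{RI}\Lambda^{-1}. \tag{11}$$

This is a quasinilpotent Volterra operator with dense range. Its kernel satisfies

$$V(z,\zeta)=(z-\zeta)\Lambda^{-1}(\zeta)+O\big((z-\zeta)^2\big),\qquad\zeta<z. \tag{12}$$

Both terms in (11) end with the factor $\mathcal I\Lambda^{-1}$, so $V^*$ maps $L_2$ into $H^1$.

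Let $\Psi(\cdot,s)$ be the $n\times n$ solution of $\mathcal A\Psi=s\Psi$ with $\theta_0[\Psi]=0$ and $y[\Psi]=I$, and write $\Psi_\mu=\Psi(\cdot,-\mu)$. The map $x\mapsto(y,f)=(y[x],(\mathcal A+\mu)x)$ is a bijection from $\mathbb D$ onto $\mathbb R^n\times L_2$, and

$$x=\Psi_\mu y+Vf,\qquad \Psi(\cdot,s)=\sum_{k\ge0}(s+\mu)^kV^k\Psi_\mu,\quad s\in\mathbb C. \tag{13}$$

The idea is to prescribe a spectral weight supported in $s<-\mu$, and then to choose $K$ so that the functions $T\Psi(\cdot,s)$ satisfy a Parseval identity for this weight. Fix a smooth nondecreasing $h_0$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define

$$\begin{aligned}X(z,\omega)&=h(\omega)\Psi(z,-\omega^2)J(\omega),& h(\omega)&=h_0(|\omega|-\sqrt\mu),\\ J(\omega)&=(\bar\Pi_0+\mathrm i\omega\Pi_0)H,& H&=\sqrt2\,\big(\bar\Pi_0\Sigma^{-1}(0)\bar\Pi_0+\Pi_0\Sigma(0)\Pi_0\big)^{-1/2}.\end{aligned}\tag{14}$$

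The operator $\mathcal F$ and the *Gramian* $\mathcal Q$ are given by

$$\widehat{\mathcal Ff}(\omega)=\int_0^1X^\top(z,\omega)f(z)\,\mathrm dz,\qquad\mathcal Q=\mathcal F^*\mathcal F. \tag{15}$$

Both are real, since $X(z,-\omega)=\overline{X(z,\omega)}$.

Put $C=\frac14\Sigma(\Lambda'-2\Phi)\Sigma$. Let $C_d$ retain the entries $C_{ij}$ with $\lambda_i\equiv\lambda_j$, including the diagonal, and be zero otherwise. Define

$$G'=C_dG,\quad G(0)=I,\qquad W(z)=G(z)\Sigma(0)\Sigma^{-1}(z)G^\top(z). \tag{16}$$

The Lipschitz matrices $G$ and $W$ commute with $\Lambda$, and $W$ is symmetric positive definite. It will be shown that $\mathcal Q=W+N$ with $N\in\mathbb S$. The *kernel equation* is

$$K(z,\zeta)W(\zeta)+\int_0^zK(z,r)N(r,\zeta)\,\mathrm dr=N(z,\zeta),\qquad0<\zeta<z<1. \tag{17}$$

## IV. Solution of the Kernel Equation

Assumption 1 is in force in Sections IV and V. Constants may depend on $\mu$, except in Theorem 5 and its proof.

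### A. Structure of the Gramian

Put $X_1=\Sigma^{-1}\partial_zX/(\mathrm i\omega)$, and define $\mathcal F_1$ by (15) with $X_1$ in place of $X$.

**Lemma 1.** *The operators $\mathcal F,\mathcal F_1:L_p(0,1)\to L_p(\mathbb R)$ are bounded for $1\le p\le\infty$. Moreover, $\mathcal F^*\mathcal F=W+N$ and $\mathcal F_1^*\mathcal F_1=W+N_1$ with $N,N_1\in\mathbb S$. Under (4), the kernel $N$ is bounded.*

*Proof. 1) First-order form.* Take a real Schwartz function $\rho$ with $\hat\rho(0)=1$ and $\operatorname{supp}\hat\rho\subset[-1,1]$. Then $g(\sigma)=\int_{-\infty}^\sigma\rho-\mathbf 1_{\sigma>0}$ belongs to $L_1\cap L_\infty$, and $\hat g=1/(\mathrm i\omega)$ for $|\omega|\ge1$. Since $X$ vanishes for $|\omega|\le1$, the equation $\mathcal AX=-\omega^2X$ becomes

$$\partial_zX=\mathrm i\omega\Sigma X_1,\qquad\partial_zX_1=\mathrm i\omega\Sigma X+2CX_1-\hat g\,\Sigma\mathcal BX \tag{18}$$

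for all real $\omega$. Stack $\Xi_\pm=\frac12G^{-1}(X\pm X_1)$ into $\Xi=\operatorname{col}(\Xi_+,\Xi_-)$. From (10), (16) and (18),

$$\partial_z\Xi=(\mathrm i\omega\vartheta'+B+\hat g\,\mathcal B_1)\Xi,\qquad\Xi(0,\omega)=U+\hat g_0(\omega). \tag{19}$$

Here $\vartheta=\operatorname{diag}(\phi_1,\dots,\phi_n,-\phi_1,\dots,-\phi_n)$, $U=\operatorname{col}(U_+,U_-)$ and

$$B=\begin{bmatrix}G^{-1}(C-C_d)G&-G^{-1}CG\\-G^{-1}CG&G^{-1}(C-C_d)G\end{bmatrix},\qquad U_\pm=\tfrac12\big(\bar\Pi_0\pm\Sigma(0)\Pi_0\big)H .$$

The operator $\mathcal B_1$ has the same form as $\mathcal B$, with bounded $2n\times2n$ coefficients. The initial value equals $h\,(U+\hat gU_1)$ with a constant matrix $U_1$. As $h-1\in C_c^\infty$, this gives $g_0\in L_1\cap L_\infty$.

The matrix $G$ mixes only states with identical diffusion coefficients. Assumption 1 therefore implies

$$B_{kl}=0\quad\text{a.e. on }\{\vartheta_k'=\vartheta_l'\},\qquad k,l=1,\dots,2n. \tag{20}$$

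The next two steps establish the representation

$$\Xi(z,\omega)=\mathrm e^{\mathrm i\omega\vartheta(z)}U+\int_{\mathbb R}E(z,\sigma)\mathrm e^{\mathrm i\omega\sigma}\,\mathrm d\sigma,\qquad E\in\mathbb S. \tag{21}$$

*2) The first iterate.* Fix $k,l$ and put $\eta=\vartheta_l-\vartheta_k\in C^1$. The claim is that

$$\int_0^zb(r)\,\mathrm e^{\mathrm i\omega(\vartheta_k(z)+\eta(r))}\,\mathrm dr \tag{22}$$

is, for $b=B_{kl}$, the transform of a kernel in $\mathbb S$.

First let $b\in L_1$ vanish outside one component $O$ of the relatively open set $\{\eta'\ne0\}$. The substitution $\sigma=\vartheta_k(z)+\eta(r)$ shows that (22) is the transform of

$$e(z,\sigma)=\frac{b(r)}{|\eta'(r)|}\,\mathbf 1_{r<z},\qquad r=(\eta|_O)^{-1}\big(\sigma-\vartheta_k(z)\big),$$

where $e=0$ if $\sigma-\vartheta_k(z)\notin\eta(O)$. Without the indicator, this is a function of $\sigma-\vartheta_k(z)$ with $L_1$-norm $\|b\|_{L_1}$. Since $|\vartheta_k'|$ has a positive lower bound, $\|e\|_{\mathbb S}\le c\|b\|_{L_1}$. The constant $c$ depends neither on $O$ nor on a lower bound for $|\eta'|$. This is what makes intersections admissible.

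If $b$ is continuous with compact support in the interior of $O$, then $e$ is bounded, compactly supported and continuous off the curve $\sigma=\vartheta_l(z)$. A continuous cutoff in the strip $|\sigma-\vartheta_l(z)|<\varepsilon$ changes $e$ by $O(\varepsilon)$ in the norm (5). Thus $e\in\mathbb S$, and by density the same holds for all $b\in L_1(O)$. By (20), $B_{kl}$ is the sum of its restrictions to the components, and their $L_1$-norms are summable. This proves the claim. Under (4), either $B_{kl}=0$ or $\eta'$ has no zero in $[0,1]$, so the kernel is bounded.

*3) Successive approximation.* Define, row by row,

$$(\mathcal Lf)_k(z,\sigma)=\int_0^zf_k\big(r,\sigma-\vartheta_k(z)+\vartheta_k(r)\big)\,\mathrm dr .$$

Integrating in $\sigma$ or in $z$ gives $\|\mathcal Lf\|_{\mathbb S}\le c\|f\|_{L_1([0,1]\times\mathbb R)}$. Continuous compactly supported $f$ have images of the same kind. Hence $\mathcal L$ maps $L_1$ into $\mathbb S$.

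By variation of constants, the function (21) solves (19) if

$$E=E^0+\mathcal L\big[BE+g*\mathcal B_1E\big], \tag{23}$$

with convolution in $\sigma$. The kernel $E^0$ is the sum of three terms:

- the matrix with rows $g_{0,k}(\sigma-\vartheta_k(z))$;
- the matrix of the kernels from step 2, multiplied by $U$;
- $\mathcal Lf^0$, where $\hat f^0=\hat g\,\mathcal B_1\mathrm e^{\mathrm i\omega\vartheta}U$.

The first term lies in $\mathbb S$, as is seen by approximating $g_0$ in $L_1$. In the third, $f^0(r,\cdot)$ is a superposition of translates of $g$ and is bounded in $L_1\cap L_\infty$, uniformly in $r$. Thus $E^0\in\mathbb S$, and $E^0$ is bounded under (4).

For $p=1,\infty$, the $L_p(\mathbb R)$-norm of the last term in (23) at $z$ is at most
$$c\int_0^z\sup_{r'\le r}\|E(r',\cdot)\|_{L_p}\,\mathrm dr .$$
The $m$-th increment of the successive approximation is therefore bounded by $c^{m+1}z^m/m!$ in $L_1(\mathbb R)$, and under (4) also in $L_\infty(\mathbb R)$. This yields a solution $E\in C([0,1];L_1)$. The bracket in (23) is then integrable, so $E\in\mathbb S$. For each $\omega$ the Volterra problem (19) has only one solution, and (21) follows.

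*4) The principal part.* Define $\mathcal P_\pm$ by $(\mathcal P_\pm f)_i(\pm\phi_i(z))=f_i(z)/\phi_i'(z)$, extended by zero. Put $\mathcal F_\pm=U_\pm^\top\mathcal P_\pm G^\top$. Since $X=G(\Xi_++\Xi_-)$ and $X_1=G(\Xi_+-\Xi_-)$, (21) gives

$$\mathcal F=\mathcal F_++\mathcal F_-+E_a^*,\qquad\mathcal F_1=\mathcal F_+-\mathcal F_-+E_b^*,\qquad E_a,E_b\in\mathbb S .$$

This proves the $L_p$-bounds.

The ranges of $\mathcal F_+$ and $\mathcal F_-$ are supported on opposite half-lines, so $\mathcal F_+^*\mathcal F_-=0$. The choice of $H$ gives $U_\pm^\top\Sigma^{-1}(0)U_\pm=\frac12I$, and hence $U_\pm U_\pm^\top=\frac12\Sigma(0)$. Together with $\mathcal P_\pm^*\mathcal P_\pm=\Sigma^{-1}$, this yields $\mathcal F_\pm^*\mathcal F_\pm=\frac12W$.

The remaining terms in $\mathcal F^*\mathcal F$ are $E_aE_a^*$, $E_a\mathcal F_\pm$ and their adjoints. They belong to $\mathbb S$, because the substitutions $\sigma=\pm\phi_i(\zeta)$ are bi-Lipschitz. They are bounded if $E$ is bounded. The same argument applies to $\mathcal F_1$. ∎

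### B. Invertibility of the Gramian

**Lemma 2.** *The operator $\mathcal Q$ is positive definite and boundedly invertible on $L_2$. It is also an automorphism of $AC$.*

*Proof.* The first part is a compactness–uniqueness argument in the manner of [20]. The operator $\mathcal Q=W+N\ge0$ is Fredholm of index zero, and $\ker\mathcal Q=\ker\mathcal F$. The matrix $h(\omega)J(\omega)$ is invertible for large $\omega$, and $\Psi$ is entire in $s$. Hence (13) gives

$$\ker\mathcal Q=\{f:\Psi_\mu^*(V^*)^kf=0\text{ for all }k\ge0\}.$$

This finite-dimensional space is invariant under $V^*$, which is injective and quasinilpotent. It is therefore trivial.

For the second part, define $\mathcal F_2$ by (15) with $\hat g\,\mathcal BX$ in place of $X$. By (21), $X(z,\cdot)$ is the transform of a measure whose total variation is bounded uniformly in $z$. Thus $\mathcal F_2:L_1\to L_1\cap L_\infty$ is bounded.

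Let $f,\psi\in H_0^1$ and $f_1=(\Sigma^{-1}f)'+2C^\top\Sigma^{-1}f$. Integration by parts and (18) give

$$\widehat{\mathcal F\psi'}=-\mathrm i\omega\,\widehat{\mathcal F_1\Sigma\psi},\qquad\mathrm i\omega\,\widehat{\mathcal Ff}=\widehat{\mathcal F_2f}-\widehat{\mathcal F_1f_1}.$$

By Plancherel's theorem, $\langle\mathcal Qf,\psi'\rangle=\langle\mathcal F_2f-\mathcal F_1f_1,\mathcal F_1\Sigma\psi\rangle$. This means

$$(\mathcal Qf)'=\Sigma(W+N_1)f_1-\Sigma\mathcal F_1^*\mathcal F_2f .$$

The operator $\mathcal F_1^*$ is bounded on $L_1$ by duality, and $\Sigma W\Sigma^{-1}=W$. Consequently,
$$(Nf)'=\Sigma N_1\Sigma^{-1}f'+\mathcal R_1f$$
with $\mathcal R_1$ bounded on $L_1$. The operators $N,N_1$ on $L_1$ and the embedding $AC\subset L_1$ are compact. Hence $\{Nf:f\in H_0^1,\ \|f\|_{AC}\le1\}$ has a compact closure $\mathcal C$ in $AC$.

By cutting off at the endpoints and smoothing, every $f\in AC$ is an $L_1$-limit of functions $f_k\in H^1_0$ with $\|f_k\|_{AC}\le c\|f\|_{AC}$. It follows that $Nf\in c\|f\|_{AC}\,\mathcal C$, so $N$ is compact on $AC$. Thus $\mathcal Q$ is Fredholm of index zero on $AC$, and it is injective by the first part. ∎

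### C. Existence and Uniqueness of the Kernel

**Theorem 3 (Kernel equation).** *Under Assumption 1 and for every $\mu\ge0$, equation (17) has exactly one solution $K\in\pi\mathbb S$. The operator $T=I-K$ satisfies*

$$T\mathcal QT^*=W. \tag{24}$$

*Under (4), and in particular for diagonal convection, the kernel $K$ is bounded.*

*Proof.* Equation (17) states that $\pi(T\mathcal Q-W)=0$. If it holds, then $T\mathcal QT^*-W$ is self-adjoint and its kernel vanishes for $\zeta<z$. This gives (24). Conversely, (24) implies $T\mathcal Q=W(I+L)^*$ and hence (17).

The difference $\Delta$ of two solutions satisfies $\pi(\Delta\mathcal Q)=0$. The same argument gives $\Delta\mathcal Q\Delta^*=0$, so $\Delta=0$ by Lemma 2.

For existence, replace $\mathcal Q$ by $W^{-1/2}\mathcal QW^{-1/2}$ and $K$ by $W^{-1/2}KW^{1/2}$. This reduces the problem to $W=I$, where (17) reads $K+\pi(KN)=\pi N$. Two cases can be solved directly.

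- If $\|N\|_{\mathbb S}<1$, the contraction principle applies by (S2).
- If $N$ is continuous, let $\mathbf 1_z$ be the indicator of $(0,z)$. The equation for $k_z=K^\top(z,\cdot)$ is $(I+\mathbf 1_zN\mathbf 1_z)k_z=\mathbf 1_zN(\cdot,z)$. The operator on the left is uniformly positive definite and norm continuous in $z$. Hence $k_z$ exists and is continuous into $L_2$. By (17), $K$ is then the truncation of a continuous kernel.

In general, write $N=N_s+N_c$ with self-adjoint terms, where $\|N_s\|_{\mathbb S}<1$ and $N_c$ is continuous. The first case provides $T_s$ with $T_s(I+N_s)T_s^*=I$. Then $T_s\mathcal QT_s^*=I+T_sN_cT_s^*$ is positive definite, and $T_sN_cT_s^*$ has a continuous kernel by (S1). The second case provides a factor $T_c$ for this operator, and $T=T_cT_s$ satisfies (24).

Finally, (17) gives $|K(z,\zeta)W(\zeta)|\le(1+\|K\|_{\mathbb S})\|N\|_{L_\infty}$, which proves the last statement. ∎

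## V. Closed-Loop Stability

### A. Mapping into the Target System

Let $\nu(\omega)=1/(\omega^2-\mu)$ on $\operatorname{supp}h$ and $\nu=0$ elsewhere, so that $0\le\nu\le1$. By (13), $VX=\nu\,(h\Psi_\mu J-X)$. Let $\mathcal N$ be the Fourier multiplier with symbol $\nu$, and let $q\in L_2(\mathbb R)$ be the real matrix function with $\hat q=\nu hJ^\top$. Then $\mathcal FV^*=q\Psi_\mu^*-\mathcal N\mathcal F$. Applying $\mathcal F^*$ and taking adjoints yields the *operator identity*

$$V\mathcal Q+\mathcal G=\Psi_\mu\Theta^*,\qquad\mathcal G=\mathcal F^*\mathcal N\mathcal F\ge0,\qquad\Theta=\mathcal F^*q. \tag{25}$$

Subtract the adjoint of (25) and apply the result to $\Psi_\mu$. This gives

$$\Theta\,(\Psi_\mu^*\Psi_\mu)=\Psi_\mu\Theta^*\Psi_\mu-V\mathcal Q\Psi_\mu+\mathcal QV^*\Psi_\mu .$$

The Gram matrix $\Psi_\mu^*\Psi_\mu$ is invertible, and the right side lies in $AC$ by (11) and Lemma 2. Hence $\Theta\in AC$. By (S1), the matrices

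$$Y=T\Psi_\mu,\qquad Z=T\Theta,\qquad P=Y+Z \tag{26}$$

are continuous. The data of the target system are

$$M=P^\top W^{-1}P,\qquad D=P^\top W^{-1}\Lambda P,\qquad\Gamma=P^{-1}(0)Y(0). \tag{27}$$

**Theorem 4 (Backstepping transformation).** *Let Assumption 1 hold and $\mu\ge0$. Then $P(z)$ is invertible on $[0,1]$, and the matrices (27) satisfy the hypotheses of Theorem 2. The transformation (8) is boundedly invertible on $L_2$, with $\|\mathcal Tx\|_M^2=\langle\mathcal Q^{-1}x,x\rangle$. It maps $\mathbb D$ onto the set of all $\tilde x\in H^1$ with $D\tilde x'\in H^1$ that satisfy (9b), and*

$$\mathcal T\mathcal Ax=M^{-1}(D\tilde x')'-\mu\tilde x,\qquad\tilde x=\mathcal Tx,\quad x\in\mathbb D. \tag{28}$$

*Proof.* Let $\tilde V=TVT^{-1}=(I-K)V(I+L)$. By (12), the Volterra kernels of $KV$, $VL$ and $KVL$ are bounded by
$$c\,(z-\zeta)\big(\kappa_K(z-\zeta)+\kappa_L(z-\zeta)\big).$$
In view of (S3), $\tilde V(z,\zeta)=(z-\zeta)(\Lambda^{-1}(\zeta)+o(1))$ almost everywhere, uniformly as $z-\zeta\downarrow0$.

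From (24) and (25), $T\mathcal GT^*=YZ^*-\tilde VW$. The kernel of this operator is $Y(z)Z^\top(\zeta)$ for $z<\zeta$. By self-adjointness, it is $Z(z)Y^\top(\zeta)$ for $z>\zeta$. Therefore

$$\tilde V(z,\zeta)W(\zeta)=\Omega(z,\zeta):=Y(z)Z^\top(\zeta)-Z(z)Y^\top(\zeta),\qquad\zeta<z .$$

The function $\Omega$ is continuous on the square and satisfies $\Omega(z,\zeta)=-\Omega^\top(\zeta,z)$. Moreover, $\Lambda^{-1}W$ is continuous and symmetric. Hence

$$\Omega(z,\zeta)=(z-\zeta)\big(\Lambda^{-1}(z)W(z)+o(1)\big)\quad\text{as }\zeta\to z \tag{29}$$

holds at every $z\in[0,1]$ and from both sides.

In particular, $YZ^\top=ZY^\top$. The nonnegative operator $T\mathcal GT^*$ thus has a continuous kernel, whose diagonal value $Y(z)Z^\top(z)$ is positive semidefinite. Consequently, $PP^\top\ge YY^\top+ZZ^\top$. If $v^\top P(z)=0$, then $v^\top Y(z)=v^\top Z(z)=0$ and $v^\top\Omega(z,\cdot)=0$. By (29), this forces $v=0$. So $P$ is invertible, and $M,D$ are symmetric positive definite.

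The matrix
$$m=P^{-1}Y=P^{-1}(YY^\top+YZ^\top)P^{-\top}$$
is symmetric and positive semidefinite, and $\Gamma=m(0)$. Since $\Omega(z,\zeta)=Y(z)P^\top(\zeta)-P(z)Y^\top(\zeta)$, one has

$$m(z)-m(\zeta)=P^{-1}(z)\,\Omega(z,\zeta)\,P^{-\top}(\zeta).$$

By (29), $m$ is continuously differentiable with $m'=D^{-1}$. No derivative of $P$ or $K$ is needed for this.

Now let $x=\Psi_\mu y+Vf\in\mathbb D$. Then $Tx=Yy+\tilde VTf$, which reads

$$\tilde x(z)=m(z)y+\int_0^z\big(m(z)-m(\zeta)\big)M(\zeta)(\mathcal Tf)(\zeta)\,\mathrm d\zeta .$$

Equivalently,

$$\tilde x(0)=\Gamma y,\qquad D(z)\tilde x'(z)=y+\int_0^zM\,\mathcal Tf\,\mathrm d\zeta . \tag{30}$$

Since $f=(\mathcal A+\mu)x$, this proves (9b) and (28). The inverse $\mathcal T^{-1}=(I+L)P$ is bounded, so $(y,\mathcal Tf)$ ranges over all of $\mathbb R^n\times L_2$. This gives the stated image of $\mathbb D$. Finally, $\mathcal T^*M\mathcal T=T^*W^{-1}T=\mathcal Q^{-1}$ by (24). ∎

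*Remark 2.* By (27), $M^{-1}D=P^{-1}\Lambda P$. The diffusion matrix of the target system thus has the eigenvalues $\lambda_i(z)$ of the plant. ◁

### B. Controller and Decay Estimate

To impose (9c), the boundary values of $\tilde x$ have to be expressed in terms of $x$. Put

$$\chi=T^*W^{-1}P=\mathcal Q^{-1}(\Psi_\mu+\Theta).$$

Lemma 2 gives $\chi\in AC$, and (S3) gives $\chi(1)=W^{-1}(1)P(1)$. By (30),
$$D(1)\tilde x'(1)=y[x]+\int_0^1\chi^\top(\mathcal A+\mu)x\,\mathrm dz .$$
With (8) and one integration by parts,

$$\begin{aligned}r_0&:=P(1)\tilde x(1)=x(1)-\int_0^1K(1,\zeta)x(\zeta)\,\mathrm d\zeta,\\ r_1&:=\chi^{-\top}(1)D(1)\tilde x'(1)=\Lambda(1)x'(1)+\chi^{-\top}(1)\,\ell[x],\end{aligned}\tag{31}$$

where

$$\ell[x]=y[x]-\chi^\top(0)\Lambda(0)x'(0)+\int_0^1\Big(\big(\chi^\top\Phi-(\chi^\top\Lambda)'\big)x'+\chi^\top(\mathcal B+\mu)x\Big)\mathrm dz .$$

Since $W(1)$ is positive definite, $\operatorname{ran}\Pi_1$ and $W(1)\ker\Pi_1$ are complementary. Let $\hat\Pi$ be the projector onto the first space along the second, and choose $\mathcal U=\chi^{-1}(1)\ker\Pi_1$. Then (9c) is equivalent to $\hat\Pi r_0=0$ and $\bar\Pi_1r_1=0$. These two vectors are orthogonal, so it suffices that their sum vanishes. The controller $u=\theta_1[x]-\hat\Pi r_0-\bar\Pi_1r_1$ enforces exactly this. By (3) and (31), it reads

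$$u=\mathcal K[x]=\hat\Pi\int_0^1K(1,\zeta)x(\zeta)\,\mathrm d\zeta+(R_1-\hat\Pi)\bar\Pi_1x(1)-\bar\Pi_1\chi^{-\top}(1)\,\ell[x]. \tag{32}$$

*Remark 3.* Neither $\Pi_1x(1)$ nor $x'(1)$ appears in (32). For Dirichlet actuation, $\Pi_1=I$, the controller is simply $u=\int_0^1K(1,\zeta)x(\zeta)\,\mathrm d\zeta$. For Neumann or Robin inputs it also contains boundary values at $z=0$ and, unlike the controller in [7], a weighted integral of $x'$. ◁

**Theorem 5 (Closed-loop stability).** *Let Assumption 1 hold and $\mu>0$. Then (8) maps the closed-loop system (1), (32) onto the target system (9). The closed-loop operator generates an analytic semigroup on $L_2$. It has a Riesz basis of eigenvectors, and its eigenvalues are real and at most $-\mu$. For all $x(0)\in L_2$,*

$$\|x(t)\|\le c\,\mathrm e^{c\sqrt\mu}\,\mathrm e^{-\mu t}\|x(0)\|,\qquad t\ge0, \tag{33}$$

*where $c$ depends only on the plant and on $h_0$.*

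*Proof.* The closed-loop operator is the restriction of $\mathcal A$ to $\{x\in\mathbb D:\theta_1[x]=\mathcal K[x]\}$. By Theorem 4 and the construction of (32), $\mathcal T$ is a similarity between this operator and the one in Theorem 2. This proves the semigroup and spectral statements. The norm identity in Theorem 4 gives

$$\|x(t)\|\le\big(\|\mathcal Q\|\,\|\mathcal Q^{-1}\|\big)^{1/2}\mathrm e^{-\mu t}\|x(0)\| .$$

It remains to estimate $\mathcal Q=\mathcal Q_\mu$ in terms of $\mu$. For $f\in L_2$ let
$$\varphi(\omega)=J^\top(\omega)\int_0^1\Psi^\top(z,-\omega^2)f(z)\,\mathrm dz .$$
This entire function does not depend on $\mu$, and $2\pi\langle\mathcal Q_\mu f,f\rangle=\|h\varphi\|^2_{L_2(\mathbb R)}$. In particular, $\varphi\in L_2(\mathbb R)$. Since $h_0$ is nondecreasing, $\mathcal Q_\mu\le\mathcal Q_0$.

Gronwall's inequality, applied to $\sup_{r\le z}\big((1+|\omega|)|\Psi|+|\partial_r\Psi|\big)$, shows that $\varphi$ has an exponential type bounded in terms of the plant alone. By the Paley–Wiener theorem, its spectrum lies in an interval of a fixed length $b$.

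Kovrijkine's version of the Logvinenko–Sereda theorem [21] states the following. Let $\varphi\in L_2(\mathbb R)$ have its spectrum in an interval of length $b$, and let the measurable set $S$ meet every interval of length $a$ in measure at least $\gamma a$. Then
$$\|\varphi\|_{L_2(S)}\ge(\gamma/c_0)^{c_0(ab+1)}\|\varphi\|_{L_2(\mathbb R)}$$
with an absolute constant $c_0$.

Apply this to each component with $S=\{|\omega|\ge\sqrt\mu+2\}$, $a=4(\sqrt\mu+2)$ and $\gamma=\frac12$. Since $h=1$ on $S$,

$$\mathrm e^{-c(1+\sqrt\mu)}\mathcal Q_0\le\mathcal Q_\mu\le\mathcal Q_0 .$$

Lemma 2 for $\mu=0$ now yields (33). ∎

## VI. Examples

Consider (1) with

$$\Lambda(z)=\begin{bmatrix}2-z&0\\0&1+z\end{bmatrix},\qquad A=\begin{bmatrix}0&a\\a&0\end{bmatrix},\qquad a>0,$$

with $\Phi=A_0=F=0$, and with Neumann BCs at both ends. For $u=0$ it has the growing solution $x=\mathrm e^{at}[1\ \ 1]^\top$. The diffusion coefficients cross at $z_0=\frac12$, where $A_{12}=a\neq0$. By Theorem 1, no bounded Volterra kernel leads to a target system of the form (6). In contrast, Theorems 3–5 provide a bounded kernel and a controller for every decay rate. Theorem 5 remains applicable after adding any bounded convection matrix, since the crossing is a null set.

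As a second example, take coupled PDEs for a state $\xi$ on $(-1,1)$, with diagonal convection, without non-local terms, and with Dirichlet inputs at both ends. The folded state $x(z)=\operatorname{col}(\xi(z),\xi(-z))$ satisfies (1). Here $R_0=0$, and $\Pi_0$ projects onto the vectors $\operatorname{col}(v,-v)$. The folded coefficients $\lambda_i(z)$ and $\lambda_i(-z)$ meet at $z=0$ and may intersect elsewhere. In [9] intersections are avoided by the choice of the folding point, and a second transformation of Volterra–Fredholm type is used. Theorem 5 applies directly with the single transformation (8).

## VII. Concluding Remarks

Distinct diffusion coefficients are not needed for Volterra backstepping once the cascade is replaced by a symmetric diffusion system. The kernel is shown to be integrable, and bounded under (4). The piecewise $C^2$-regularity obtained in [7] for smooth, distinct coefficients is not claimed here.

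The results do not cover convective coupling on a set of positive measure where two non-identical diffusion coefficients agree. In that case the term (22) can contain a Dirac mass in $\sigma$, which suggests admitting spatial shifts in the transformation. Time-dependent coefficients and the numerical solution of (17) are further topics for study.

## Appendix

*Proof of Theorem 1.* Suppose that (7) holds. Insert $x=\psi_2e_j$, where $e_j$ is the $j$-th unit vector, and test the $i$-th component with $\psi_1$. For $\psi(z,\zeta)=\psi_1(z)\psi_2(\zeta)$ this gives

$$\int_0^1A_{ij}(z)\psi(z,z)\,\mathrm dz=\iint_{\zeta<z}\Big(K_{ij}\big(\lambda_j(\zeta)\partial_\zeta^2\psi-\partial_z^2(\lambda_i(z)\psi)\big)+R_{ij}\psi\Big)\mathrm d\zeta\,\mathrm dz, \tag{34}$$

where
$$R(z,\zeta)=K(z,\zeta)(A(\zeta)+\mu I)-F(z,\zeta)+\int_\zeta^zK(z,r)F(r,\zeta)\,\mathrm dr .$$
Thus $|R|\le c(1+|K|)$. By density, (34) holds for all $\psi\in C^2_c((0,1)^2)$.

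Put $\eta(z,\zeta)=\phi_i(z)-\phi_j(\zeta)-\phi_i(z_0)+\phi_j(z_0)$ and $d(z)=\eta(z,z)$. Since $d'=\lambda_i^{-1/2}-\lambda_j^{-1/2}$, there is a compact interval $I_0\subset(0,1)$ around $z_0$ on which $d$ has the strict minimum $d(z_0)=0$. Choose

$$\psi=\beta(z,\zeta)\,\lambda_i^{-3/4}(z)\,\lambda_j^{1/4}(\zeta)\,p_\varepsilon(\eta(z,\zeta)),\qquad p_\varepsilon(\eta)=\max(\varepsilon-\eta,0)^3,$$

where $\beta$ is a smooth cutoff supported in $I_0^2$ and equal to one near $(z_0,z_0)$.

For $\zeta\le z$ one has $\eta\ge d(z)+(z-\zeta)/c$. Hence $p_\varepsilon(\eta)\le p_\varepsilon(d(z))$ there. Moreover, the part of $\operatorname{supp}\psi$ with $\zeta\le z$ satisfies $d(z)\le\varepsilon$ and $z-\zeta\le c\varepsilon$. This set shrinks to $(z_0,z_0)$, so $\beta=1$ near it for small $\varepsilon$.

On this set, the terms with $p_\varepsilon''$ in $\lambda_j\partial_\zeta^2\psi-\partial_z^2(\lambda_i\psi)$ cancel. Those with $p_\varepsilon'$ vanish, because
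$$2(\lambda^{1/4})'\lambda^{-1/2}+\lambda^{1/4}(\lambda^{-1/2})'=0 .$$
The remainder is bounded by $c\,p_\varepsilon(\eta)$. Thus the modulus of the right side of (34) is at most

$$c\,\big(\varepsilon+\kappa_K(c\varepsilon)\big)\int_{I_0}p_\varepsilon(d(z))\,\mathrm dz,$$

and $\kappa_K(c\varepsilon)\to0$ for both classes of kernels. Divide (34) by the last integral and let $\varepsilon\to0$. The result is $A_{ij}(z_0)\lambda_i^{-1/2}(z_0)=0$, which is a contradiction. ∎

*Proof of Theorem 2.* Let $\Gamma^+\ge0$ be the pseudoinverse of $\Gamma$. On $\{v\in H^1:v(0)\in\operatorname{ran}\Gamma,\ v(1)\in\mathcal U\}$ consider

$$\mathfrak a(w,v)=\int_0^1(v')^\top Dw'\,\mathrm dz+v^\top(0)\Gamma^+w(0).$$

This form is symmetric, nonnegative, closed and densely defined in $(L_2,\|\cdot\|_M)$, and its domain is compactly embedded. It therefore defines a nonnegative self-adjoint operator $\mathcal S$ with compact resolvent (see [19, Ch. VI]).

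Integration by parts shows that $\mathcal Sw=-M^{-1}(Dw')'$. Its domain consists of those $w$ in the form domain with
$$Dw'\in H^1,\qquad D(1)w'(1)\in\mathcal U^\perp,\qquad D(0)w'(0)-\Gamma^+w(0)\in\ker\Gamma .$$
Together with $w(0)\in\operatorname{ran}\Gamma$, the last condition is equivalent to (9b). Hence the system operator of (9) is $-\mathcal S-\mu I$, and the spectral theorem gives the assertion. ∎
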